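# Pac-Learning Recursive Logic Programs Without a Basecase Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen (1995a) showed that one closed $k$-ary recursive constant-depth determinate clause can be identified from equivalence queries in polynomial time. He also showed that a base clause can be learned along with it, given a "basecase" oracle. We extend these results to programs with any constant number of clauses, allowing mutual recursion, auxiliary predicates, and recursive literals with outputs. Our algorithm uses equivalence queries alone. It runs in polynomial time whenever the target has bounded *width*: for each positive example, a few tests from the program suffice to lead a theorem-prover to a correct proof. In particular, a linear recursive clause and its base clause can be learned with no basecase oracle, provided that they never apply to the same call. We also prove Cohen's two theorems for recursive literals with computed outputs. Under standard assumptions, the bound on width cannot be dropped, and the hypotheses of the main algorithm cannot be replaced by programs of the target language.

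## 1. Introduction

A basic question in inductive logic programming is which recursive programs can be learned efficiently from labeled examples. Cohen (1995a, Theorem 7 and Proposition 9) gave two positive answers for determinate programs of constant depth. A single clause with a constant number of recursive literals is identifiable from equivalence queries. So is such a clause together with a nonrecursive clause, if an oracle tells the learner which subgoals the nonrecursive clause covers. Both results require the recursion to be *closed*, so that no recursive call returns a value.

Cohen (1995b) also proved that several generalizations are hard. In particular, without the oracle, a linear recursive clause and a base clause are together as hard to learn as DNF. As far as we know, the later positive results for larger classes all use further kinds of query or restrict the distribution of examples.

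The goal of this paper is to enlarge the class that is learnable from equivalence queries alone. We order the possible proofs of an example much as Prolog would. The *width* of a positive example is the least number of tests that must be kept in the target program for its first proof to stay the same. Different examples may need different tests. Our main result, Theorem 3, is that every constant-depth program with a constant number of clauses and recursive literals can be identified with $O(N^{w+1})$ queries. Here $w$ bounds the width, and $N$ is the number of possible tests, which is polynomial. We obtain three further results.

1. **The basecase oracle is not needed for linear recursion unless the clauses overlap** (Theorem 6). The condition that ends the recursion may be any of exponentially many, and the learner is told nothing about it.
2. **Recursion need not be closed** (Theorem 7). Both of Cohen's theorems hold when recursive calls return values, provided these are computed determinately. The same is true for several mutually recursive clauses that a constant number of tests tell apart. In these results the hypotheses are ordinary programs.
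3. **The learnable shapes of recursion can be classified** (Corollary 9). Non-overlapping programs for one predicate are learnable if they have one clause, or at most one recursive literal in all. Every other shape is as hard as DNF.

The hypotheses of Theorem 3 can be evaluated in polynomial time, but they are not themselves programs of the target language. This is unavoidable unless P = NP (Theorem 11). The negative results of Cohen (1995b) allow such hypotheses too.

Section 2 gives definitions, and Section 3 introduces width. Section 4 presents the learning algorithm. Section 5 applies it to particular classes of programs, and Section 6 establishes its limits. We close with related work and conclusions.

## 2. Background

### 2.1 Logic Programs

Fix positive constants $a$, $d$, $k$ and $m$. All predicates have arity at most $a$, and all arguments in clauses are variables. A predicate is either a *background* predicate or a *defined* predicate. The defined predicates are the target predicate $p$ and up to $m$ auxiliary predicates, which are not disclosed to the learner. Every body literal with a defined predicate is called *recursive*. Equality between bound variables is built in.

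Following Cohen (1995a), an *instance* is a pair $e=(f,D)$, where $f$ is a ground atom of $p$ and $D$ is a finite set of ground facts. Given a database $DB$, write $I=DB\cup D$. This set may contain facts about $p$ and about background predicates. A program $P$ *covers* $e$ if $P\wedge I\vdash f$. Variables range over the constants of $f$ and $I$, of which we assume there is at least one.

A *mode* of a background predicate marks each argument as an input or an output. The mode of a literal in an ordered clause marks as inputs the variables that occur earlier in the clause. The learner is given a set $R$ of modes. We assume that they are *determinate*: for each mode and each tuple of input values, $I$ contains at most one matching fact.

A variable has depth zero if it first occurs in the head or in a recursive literal. An output of a background literal has depth one more than the greatest depth of that literal's inputs, or depth one if there are no inputs.

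Let PROG be the class of programs with at most $m$ clauses in which:

- each clause has at most $k$ recursive literals;
- each background literal has a mode in $R$;
- each variable has depth at most $d$.

Clauses may be arbitrarily long, and nothing is assumed about the modes of recursive literals. A program is *closed* if no variable first occurs in a recursive literal. A clause is *linear* if it has exactly one recursive literal.

### 2.2 A Normal Form

A *frame* is an ordered list of at most $m$ clauses, each consisting of a head and at most $k$ recursive literals. Every argument position of a clause holds a different variable, called a *slot*. Up to renaming there are only a constant number of frames.

The slots of a clause are its *expressions* of depth zero. Let $\mu\in R$, let $o$ be an output position of $\mu$, and let $\bar\alpha$ supply an expression of depth at most $j$ for each input position. Then $\mu_o(\bar\alpha)$ is an expression of depth at most $j+1$. Under a *valuation* of the slots by constants, its value is the $o$-th argument of the matching fact in $I$. It is undefined if there is no such fact.

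A *test* for a clause has one of two forms:

- $\alpha=\alpha'$, where both expressions have depth at most $d$. It holds if both are defined and equal.
- $\mu(\bar\alpha)$, where the expressions have depth at most $d$, and less than $d$ if $\mu$ has outputs. It holds if they are defined and $I$ contains a fact with these inputs.

Each test belongs to a particular clause. Let $U$ be the set of all tests for a frame. For $S\subseteq U$, let $P_S$ be the program obtained by adding each test of $S$ to its clause.

**Lemma 1** *There is a bound $N\ge2$, polynomial in $|R|$, such that $|U|\le N$ for every frame. Every program in PROG is equivalent to some $P_S$, and every $P_S$ is equivalent to a program in PROG. Both translations take polynomial time.*

**Proof:** See Appendix A. This is a version of the bottom clause construction of Muggleton and Feng (1992) and Cohen (1995a). ∎

### 2.3 A Model of Learnability

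Let $\mathcal X$ be any set of instances in which the modes of $R$ are determinate. The learner knows $DB$, $R$ and $p$, but not $\mathcal X$ or the frame of the target. Cohen's setting is the case in which $\mathcal X$ contains all instances whose facts come from a fixed set.

In an *equivalence query* the learner proposes a hypothesis. It is told either that the hypothesis agrees with the target on $\mathcal X$, or that it errs on a particular $e\in\mathcal X$. The learner *identifies* the target if it always halts with a hypothesis of the first kind. Time is measured against $n$, the sum of the sizes of $DB$, $R$ and the largest counterexample so far.

A hypothesis may be any rule that can be evaluated in polynomial time. The learner is *proper* if all its hypotheses are in PROG. Polynomial-time identification implies pac-learnability (Valiant, 1984), with the same hypotheses, under every distribution on $\mathcal X$ (Angluin, 1988).

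## 3. First Proofs and Width

### 3.1 Ordering the Proofs

Fix a frame and an instance $e=(f,D)$. A *tree* for a ground atom $g$ is a finite ordered tree whose root is labeled with $g$ and an *index*. There are two possibilities.

- The index is $0$, $g\in I$, and the root is a leaf.
- The index is the number $i\ge1$ of a clause whose head has the predicate of $g$. For each recursive literal of that clause the root has one subtree, which is a tree for some atom with that literal's predicate.

A node of index $i\ge1$, together with its children, determines a valuation of clause $i$. Let $V(\pi)$ be the set of tests that fail at some node of the tree $\pi$. For $A\subseteq U$, call $\pi$ an *$A$-proof* if $V(\pi)\cap A=\emptyset$.

Thus $P_A$ covers $e$ exactly when $f$ has an $A$-proof. Let $h$ be the number of ground atoms of defined predicates, which is polynomial in the size of $e$ and $DB$. A proof with the fewest nodes repeats no atom along a branch. Its height, counted in nodes, is therefore at most $h$.

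The *signature* of a tree is the sequence of its indices in preorder. Since an index determines the number of children, no signature is a proper prefix of another. We order trees lexicographically by signature. Ties are broken lexicographically by the preorder sequence of atoms, under some fixed order of atoms. This is a total order, which prefers facts to clauses and earlier clauses to later ones.

Let $\mathit{first}_A(e)$ be the least $A$-proof of $f$ of height at most $h$. If there is none, let it be $\infty$, which comes after every tree. Two properties follow at once from the definition.

**(P1)** If $A\subseteq A'$, then $\mathit{first}_A(e)\le \mathit{first}_{A'}(e)$.

**(P2)** If $\pi=\mathit{first}_A(e)\ne\infty$ and $\tau\in V(\pi)$, then $\mathit{first}_{A\cup\{\tau\}}(e)>\pi$.

A first proof may have exponentially many nodes, but it can be handled efficiently.

**Lemma 2** *Given $e$ and $A,A'\subseteq U$, one can in polynomial time compare $\mathit{first}_A(e)$ with $\mathit{first}_{A'}(e)$, decide whether $\mathit{first}_A(e)=\infty$, and otherwise compute $V(\mathit{first}_A(e))$.*

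**Proof:** See Appendix A. ∎

### 3.2 Width

Let $P_S$ cover $e$. A *guide* for $e$ is a set $A\subseteq S$ with $\mathit{first}_A(e)=\mathit{first}_S(e)$. By (P1), this is the same as requiring $\mathit{first}_A(e)$ to be an $S$-proof. The program has *width at most $w$* if every positive instance in $\mathcal X$ has a guide with at most $w$ tests. Nothing is required of negative instances.

> **Example.** Let *components(L,H,T)* say that list $L$ has head $H$ and tail $T$, and consider this program.
>
> scan(L) ← components(L,H,T) ∧ s₁(H) ∧ … ∧ sᵣ(H) ∧ scan(T).
>
> scan(L) ← components(L,H,T) ∧ g₁(H) ∧ … ∧ gᵣ(H).
>
> Suppose that there are no facts about *scan*, and that no element satisfies all the $s_i$ and all the $g_i$. Given a positive instance, take the first element of the list that fails some $s_i$. Keep that one test, and keep the equation saying that the recursive call is on the tail. The first proof in the reduced program recurses for as long as it can, and so stops at the right element.
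>
> The width is therefore at most two, for every $r$. However, each $s_i$ may be needed for some list, so no single small guide need serve all instances.

## 4. Learning a Program of Bounded Width

### 4.1 A Remark on Forced Simulation

Cohen's algorithms guess the recursive literals of the target, and then delete every test that fails during the proof of a positive example. This requires the guess, together with the oracle, to determine that proof.

In the example above no small guess does so. When a candidate test fails at some element, the learner cannot tell whether the test is spurious or the recursion has ended. We therefore let all small guesses compete afresh on each instance, in such a way that a mistake always refutes the winner.

### 4.2 The Learning Algorithm

Fix a frame and a number $j$. The learner keeps a family $\mathcal L$ of sets of at most $j+1$ tests. These are the sets that may still, for all it knows, be contained in the target.

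Given $e$, the *selected* set is the $A\in\mathcal L$ for which $\mathit{first}_A(e)$ is **greatest**. Ties go to a set of least cardinality, and remaining ties are broken in a fixed way. The hypothesis $H_{\mathcal L,j}$ accepts $e$ exactly when the selected set satisfies

$$\mathit{first}_A(e)\neq\infty\quad\text{and}\quad |A|\le j.$$

Figure 1 gives the algorithm. It is not told the width of the target.

```
begin algorithm Refute(DB, R, p):
    for j = 0, 1, 2, ... do
        for each frame do
            let L be the family of all subsets of U of size at most j+1
            while L is not empty do
                ask an equivalence query for H(L,j)
                if the answer is "yes" then return H(L,j)
                let e be the counterexample
                remove from L the set selected for e
            endwhile
        endfor
    endfor
end
```

Figure 1: A learning algorithm for programs of bounded width

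**Theorem 3** *For any constants $a$, $d$, $k$ and $m$, Refute identifies every program in PROG from equivalence queries. If the target is equivalent to a program $P_S$ of width at most $w$, then Refute makes $O(N^{w+1})$ queries and runs in time $N^{2w+2}\,\mathrm{poly}(n)$, where the polynomial does not depend on $w$. Hence for any constant $w$ the programs of width at most $w$ are identifiable, and pac-learnable, in polynomial time.*

**Proof:** We first show that a mistake refutes the selected set.

**Lemma 4** *Let $P_S$ have width at most $w$, and work in its frame. Suppose that $\mathcal L$ contains every subset of $S$ of size at most $w+1$. If the set $A$ selected for $e\in\mathcal X$ is contained in $S$, then $H_{\mathcal L,w}$ classifies $e$ correctly.*

**Proof of lemma:** Suppose that $e$ is positive, and let $A^*$ be a guide of size at most $w$. Then $A^*\in\mathcal L$. By the selection rule and (P1),

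$$\mathit{first}_S(e)=\mathit{first}_{A^*}(e)\le \mathit{first}_A(e)\le \mathit{first}_S(e).$$

So $\mathit{first}_A(e)\ne\infty$, and $A$ is tied with $A^*$. The rule for ties gives $|A|\le|A^*|\le w$. Thus $e$ is accepted.

Suppose that $e$ is negative but is accepted. Then $|A|\le w$, and $\pi=\mathit{first}_A(e)$ is a tree for $f$. It cannot be an $S$-proof, so there is a test $\tau\in V(\pi)\cap S$. The set $A\cup\{\tau\}$ is a subset of $S$ of size at most $w+1$, and so belongs to $\mathcal L$. By (P2), $\mathit{first}_{A\cup\{\tau\}}(e)>\pi$. This contradicts the selection of $A$. ∎

**Correctness.** Each counterexample removes a set from $\mathcal L$, so every execution of the **while** loop ends. Unless it has already received the answer "yes", the algorithm reaches the execution with $j=w$ and the frame of $P_S$.

By Lemma 4 and induction, that execution never removes a subset of $S$. In particular it never removes the empty set, so $\mathcal L$ stays nonempty. The loop must therefore end with the answer "yes".

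**Efficiency.** For a given $j$ and frame, $\mathcal L$ starts with at most $2N^{j+1}$ members. Summing over $j\le w$ and the constant number of frames gives $O(N^{w+1})$ queries. By Lemma 2, finding the selected set takes time $|\mathcal L|\,\mathrm{poly}(n)$. This bounds both the time to evaluate a hypothesis and the time to process a counterexample. ∎

The number of queries does not depend on the size of the examples or the length of their proofs. The proof also uses very little about tests. It applies to any polynomial set of conditions on valuations that can be checked in polynomial time, such as the negations of the tests above.

## 5. Applying and Extending the Learning Algorithm

We now bound the width of some natural classes of programs.

### 5.1 Directed Programs

Divide the arguments of each defined predicate into inputs and outputs. A clause of a frame then has the form

$$q(X;Y)\leftarrow q_1(X_1;Y_1)\wedge\dots\wedge q_l(X_l;Y_l),$$

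with the tuple of inputs before each semicolon. We say that $P_S$ is *directed* if each clause contains the following tests, called *bindings*:

- for each slot $Z$ of each $X_j$, one equation $Z=\alpha$ in which $\alpha$ uses only $X,Y_1,\dots,Y_{j-1}$;
- for each slot $Z$ of $Y$, one equation $Z=\alpha$ in which $\alpha$ uses only $X,Y_1,\dots,Y_l$.

This is a form of the usual notion of a well-moded program. We write $B$ for the set of bindings, so that $|B|\le ma(k+1)$.

The *call* of a ground atom $q(x;y)$ is $q(x)$. A program is *functional* if, in every instance of $\mathcal X$, at most one atom with any given call is provable. This extends determinacy to the defined predicates. A closed program is both directed and functional, as one sees by declaring every argument an input.

A slot is *early* if it is in $X$ or its binding uses only $X$. The *entry tests* of a clause are those of its tests that mention only early slots. A call $q(x)$ *enters* a clause for $q$ if some valuation with $X=x$ satisfies all the entry tests. Two clauses *overlap* if some call enters both in some instance of $\mathcal X$. In a closed program this simply means that the nonrecursive parts of both bodies succeed on the same goal.

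> **Example.** With the usual arithmetic facts, the program below is directed and functional, and its clauses do not overlap. It is not closed.
>
> mult(X,Y;Z) ← decrement(X,X1) ∧ mult(X1,Y;Z1) ∧ plus(Z1,Y,W) ∧ Z=W.
>
> mult(X,Y;Z) ← zero(X) ∧ Z=X.

### 5.2 The Width of Directed Programs

Say that a set $A$ *blocks* a clause at the call $q(x)$ if no valuation with $X=x$ satisfies all the tests of $A$ that belong to the clause.

**(P3)** If a call does not enter a clause, then $B$ and at most one entry test together block the clause at that call.

Indeed, all valuations with $X=x$ that satisfy the bindings agree on the early slots. Either there are no such valuations, or one entry test fails on all of them.

Let $P_S$ be functional and cover $e\in\mathcal X$. Take an $S$-proof of $f$ with the fewest nodes. Give each leaf the least index with which its atom has a one-node $S$-proof. We call the result a *tidy* proof. It has height at most $h$, and it has the following property.

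**(P4)** If a node of a tidy proof has index $i$, then no atom with the same call has a one-node $S$-proof of index less than $i$.

By functionality, such an atom would be the node's own atom. By minimality the node would then be a leaf, and its index would not be the least possible.

**Lemma 5** *Let $P_S$ be directed and functional, let $\pi$ be a tidy proof for $e$, and let $B\subseteq A\subseteq S$. Suppose that at the call of each node of $\pi$ with index $i\ge1$, the set $A$ blocks every clause for the same predicate that precedes clause $i$. Then $\mathit{first}_A(e)=\pi$, and so $A$ is a guide for $e$.*

**Proof:** We prove the following claim for each subtree $\sigma$ of $\pi$, by induction on its height.

> Every $A$-proof $\rho$ whose root has the same call as the root of $\sigma$ either equals $\sigma$ or has a greater signature.

Let $i$ be the index of the root of $\sigma$. The root of $\rho$ cannot have a smaller index: a fact is excluded by (P4), and an earlier clause is blocked. If it has a greater index, the claim holds. So suppose that its index is also $i$. If $i=0$, functionality gives $\rho=\sigma$.

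Let $i\ge1$, and suppose that the subtrees below the two roots first differ at position $j$. The two valuations of clause $i$ agree on $X,Y_1,\dots,Y_{j-1}$. Both satisfy the bindings, so they agree on $X_j$. The two $j$-th subtrees thus have the same call, and by induction the one in $\rho$ has the greater signature. Since signatures are prefix-free, $\rho$ has a greater signature than $\sigma$.

If no subtrees differ, the bindings give the same value to $Y$, and $\rho=\sigma$. This proves the claim.

Finally, $\pi$ is an $A$-proof of height at most $h$, and the claim for $\sigma=\pi$ shows that it is the least. ∎

**Theorem 6** *Let $P_S$ be directed and functional.*

1. *Suppose that $p$ is the only defined predicate, that there is at most one recursive literal in all, and that the recursive clause, if any, overlaps no other clause. With that clause listed first, the width is at most $|B|+m-1$.*
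2. *Suppose that $T\subseteq S$ and that no two clauses of $P_{B\cup T}$ overlap. Then $B\cup T$ is a guide for every positive instance.*
3. *Suppose that no two clauses overlap. Suppose also that each positive instance has a tidy proof in which at most $c$ distinct calls use a clause other than the first for their predicate. Then the width is at most $|B|+c(m-1)$.*

*Hence, for constant $|T|$ and $c$, each of these classes is identifiable in polynomial time from equivalence queries alone.*

**Proof:** In each case we apply Lemma 5 to a tidy proof. Note that the call of a node enters the clause used at that node.

For part 1, the proof is a path, and every node except the last uses the first clause. Let the last node have index $i$. If $i\le1$, nothing needs to be blocked. Otherwise its call enters the nonrecursive clause $i$, and so does not enter the recursive clause.

All slots of a nonrecursive clause are early. A call therefore enters such a clause only if the clause proves an atom with that call. By (P4), the last call enters no nonrecursive clause before clause $i$. By (P3), $B$ and at most $m-1$ further tests block all the earlier clauses.

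For part 2, the call of a node of index $i\ge1$ enters clause $i$ of $P_{B\cup T}$. It therefore enters no other clause of that program, so $B\cup T$ blocks them all.

For part 3, at most $c$ calls require any blocking. None of them enters an earlier clause than the one it uses, so by (P3) each requires at most $m-1$ tests besides $B$.

The last assertion follows from Theorem 3. ∎

Part 1 removes the basecase oracle from Theorem 8 of Cohen (1995a) for clauses that do not overlap. It also allows the recursive call to return values, and it allows several base clauses, which may overlap one another. Part 2 with $T=\emptyset$ covers all directed functional programs with one clause per predicate.

### 5.3 Programs as Hypotheses

When one guide serves every instance, forced simulation can be applied along first proofs, and the learner can be proper. This is also possible with a *basecase oracle*. Given $(g,D)$, the oracle reports whether $g$ follows from $DB\cup D$ and the target's nonrecursive clause alone.

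**Theorem 7** *The following classes of directed functional programs are properly identifiable in polynomial time.*

1. *From equivalence queries: the programs of Theorem 6, part 2, with $|T|$ bounded by a constant.*
2. *From equivalence and basecase queries: the programs consisting of one nonrecursive and one recursive clause for $p$, which may overlap.*

**Proof:** For part 1, let $w$ be a constant bound on $|B\cup T|$. For each frame and each $A\subseteq U$ with $|A|\le w$, run the following trial. Start with $G=U$, and query $P_G$ repeatedly.

- On a positive counterexample $e$ with $\pi=\mathit{first}_A(e)\ne\infty$, replace $G$ by $G\setminus V(\pi)$.
- On any other counterexample, abandon the trial.

In the first case $\pi$ is not a $G$-proof, since $P_G$ does not cover $e$. So $G$ shrinks, and each trial makes at most $N+1$ queries. By Lemma 2 the total time is polynomial.

Consider the trial with the target's frame and $A=B\cup T$. For each positive counterexample, $\mathit{first}_A(e)$ is an $S$-proof, so $G$ always contains $S$. Then $P_G$ covers no negative instance. This trial is never abandoned, and so it ends with "yes".

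For part 2, use only frames with the nonrecursive clause first and the recursive clause second. Introduce one extra test $\beta$ for the first clause, which holds when the oracle answers "yes" on the head atom. Adding $\beta$ to $S$ does not change the set of proofs.

By (P4), $\beta$ blocks the first clause at every node of a tidy proof that uses the second. The proof of Lemma 5 does not depend on the form of tests other than bindings. It therefore shows that $\mathit{first}_{B\cup\{\beta\}}(e)$ is an $S$-proof for every positive $e$.

Now run the same trials, with $w$ bounding $|B|$ and with $\pi=\mathit{first}_{A\cup\{\beta\}}(e)$. Computing $\pi$ takes at most $h$ basecase queries. The test $\beta$ is never placed in $G$, so the hypotheses do not use the oracle. As before every trial ends, and the trial with the target's frame and $A=B$ succeeds. ∎

To recover Cohen's two theorems with closed hypotheses, let $A$ range over the possible sets of bindings of a closed program. Start $G$ at $A$ together with all tests on the slots of the heads. For the correct $A$ this set contains $S$, and no test of $A$ is ever deleted. Thus Theorem 7 contains Theorem 7 and Proposition 9 of Cohen (1995a) as special cases.

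## 6. Limits on Further Extensions

### 6.1 Other Shapes of Recursion

We now show that the restrictions in Section 5 cannot simply be dropped. Our reductions are prediction-preserving (Pitt & Warmuth, 1990), up to complementing the labels. They therefore apply to learners with arbitrary hypotheses. The device of a predicate that checks one literal at one position, and is true elsewhere, is adapted from Cohen (1995b).

**Theorem 8** *Each of the following classes of depth-one programs is as hard to learn as DNF:*

1. *two closed linear clauses that do not overlap;*
2. *a closed clause with two recursive literals and a nonrecursive clause, which do not overlap;*
3. *one linear clause that is functional, and is directed except that the output of its head has no binding.*

*The first two classes need arity two, and the third needs arity three.*

**Proof:** Let $\varphi$ be a DNF formula with $t$ terms over $r$ variables. Count *true* and *false* as literals. Write each term as a sequence of $\ell=r+1$ literals, the first of which is *true*. A *position* is a constant $z=(i,j)$ with $1\le i\le t$ and $1\le j\le\ell$. Let $\lambda_z$ be the literal of $\varphi$ at position $z$.

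We map each assignment $\xi$ to an instance, using only $\xi$, $r$ and $t$. The database is empty.

For the first two classes, introduce a unary predicate $c_{z,\lambda}$, with an input argument, for each position $z$ and each literal $\lambda$. The instance contains $c_{z,\lambda}(z')$ for every position $z'\ne z$. It contains $c_{z,\lambda}(z)$ exactly when $\xi$ satisfies $\lambda$. Define the conjunctions

$$\mathit{Yes}(Z)=\bigwedge_z c_{z,\lambda_z}(Z),\qquad \mathit{No}(Z)=\bigwedge_z c_{z,\neg\lambda_z}(Z).$$

At a position $z$, the first holds exactly when $\lambda_z$ is true, and the second exactly when it is false. Both fail at other constants. So they never hold together.

The instance also contains $p(\mathit{top})$, and facts for two predicates *left* and *right* of mode $(+,-)$, which we describe as partial functions. Its atom $f$ is $p((1,1))$.

*Class 1.* Let *left* map $(i,j)$ to $(i,j+1)$ for $j<\ell$, and map $(i,\ell)$ to *top*. Let *right* map $(i,j)$ to $(i+1,1)$ for $i<t$. The program is

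$$p(Z)\leftarrow \mathit{Yes}(Z)\wedge \mathit{left}(Z,Z')\wedge p(Z'),$$
$$p(Z)\leftarrow \mathit{No}(Z)\wedge \mathit{right}(Z,Z')\wedge p(Z').$$

It moves along a term while the literals are true, and passes to the next term at a false literal. It reaches *top* exactly when $\xi$ satisfies $\varphi$.

*Class 2.* Let *left* map $(i,j)$ to $(i,j+1)$ for $j<\ell$ only. Let *right* map $(i,1)$ to $(i+1,1)$ for $i<t$, and map every other position to *top*. The program is

$$p(Z)\leftarrow \mathit{Yes}(Z)\wedge \mathit{left}(Z,Z')\wedge \mathit{right}(Z,Z'')\wedge p(Z')\wedge p(Z''),$$
$$p(Z)\leftarrow \mathit{No}(Z).$$

By downward induction on $j\ge2$, the atom $p((i,j))$ is provable exactly when term $i$ has a false literal at or after place $j$. By downward induction on $i$, the atom $p((i,1))$ is provable exactly when terms $i,\dots,t$ are all false. So the instance is covered exactly when $\xi$ falsifies $\varphi$.

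*Class 3.* Evaluate $\varphi$ by reading the positions in lexicographic order, with states *ok*, *failed* and *done*, starting from *ok*. A false literal changes *ok* to *failed*. After the last literal of a term has been processed, *ok* becomes *done* and *failed* becomes *ok*. The state *done* never changes. Let $\delta_z(q,b)$ be the state after position $z$, when $q$ is the previous state and the literal has value $b$.

Let *prev* map each position to its predecessor, and map the first position to *start*. The instance contains these facts and $p(\mathit{start};\mathit{ok})$. For each position $z'$ and states $q',q$, it contains $c_{z,\lambda}(z',q',q)$ exactly when $z'\ne z$ or $q=\delta_z(q',\lambda(\xi))$. All arguments of $c_{z,\lambda}$ are inputs. The clause is

$$p(Z;Q)\leftarrow \mathit{prev}(Z,Z')\wedge p(Z';Q')\wedge\bigwedge_z c_{z,\lambda_z}(Z,Q',Q).$$

By induction, $p(z;q)$ is provable for a position $z$ exactly when $q$ is the state after $z$. So the program is functional. Take $f=p((t,\ell);\mathit{done})$, which is provable exactly when $\xi$ satisfies $\varphi$.

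In all three cases the program and the set of modes have polynomial size, and the instance is computable in polynomial time. ∎

The *shape* of a program with $m$ clauses is the list $(k_1,\dots,k_m)$ of the numbers of recursive literals in its clauses.

**Corollary 9** *Let $a\ge2$, and consider the directed functional programs of a given shape that define only $p$ and have no overlapping clauses. If $m=1$ or $\sum_i k_i\le1$, they are identifiable from equivalence queries in polynomial time. Otherwise they are as hard to learn as DNF.*

**Proof:** The positive cases are parts 2 and 1 of Theorem 6. Any other shape has either two recursive clauses, or a nonrecursive clause and a clause with at least two recursive literals. Use class 1 or class 2 of Theorem 8 accordingly. Repeat recursive literals as needed, and give each surplus clause an entry test that never holds. ∎

### 6.2 Unbounded Width

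Daniely and Vardi (2021) make the following *local generator assumption*. For every constant $s>1$, there is a predicate on a constant number of bits for which Goldreich's generator, on a random hypergraph, stretches $r$ bits to $r^s$ bits and allows polynomial-time distinguishers an advantage of at most $1/3$.

Their Theorem 3.1 states that, under this assumption, DNF formulas with $r$ variables and $t(r)$ terms are not pac-learnable in polynomial time for any $t(r)\to\infty$.

**Corollary 10** *Let $w$ be any nondecreasing unbounded integer function. Under the local generator assumption, programs of width at most $w(|R|)$ are not pac-learnable in polynomial time, even when they consist of two closed linear clauses of depth one and arity two.*

**Proof:** Let $t(r)=\min(r,w(r)-1)$. Pad a formula with $t(r)$ terms by appending false terms until there are $r$, and apply the reduction for class 1. The proof of a positive instance uses the second clause at most $t(r)-1$ times, and $|B|=2$. By Theorem 6, part 3, the width is at most $t(r)+1\le w(r)\le w(|R|)$. A learner for these programs would thus learn DNF with $t(r)$ terms. ∎

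### 6.3 Proper Learning

Dinur, Regev and Smyth (2005) proved that, for every constant $K$, it is NP-hard to color a 2-colorable 3-uniform hypergraph with $K$ colors so that no edge is monochromatic. We combine this with a reduction in the style of Pitt and Valiant (1988).

**Theorem 11** *Let $a,m\ge2$. Unless P = NP, no proper polynomial-time learner identifies, from equivalence queries, all programs consisting of a closed linear clause and a nonrecursive clause that do not overlap.*

**Proof:** Take a 2-colorable 3-uniform hypergraph with at least one edge. Use a predicate *next* of mode $(+,-)$, and a predicate $b_v$ of mode $(+)$ for each vertex $v$. For a set $E$ of vertices, let $e_E$ be the instance with $f=p(z)$ and

$$D=\{\mathit{next}(z,\mathit{top}),\ p(\mathit{top})\}\cup\{b_v(z):v\notin E\}.$$

Let $\mathcal X$ consist of the instances $e_{\{v\}}$ for vertices $v$, labeled positive, and $e_E$ for edges $E$, labeled negative.

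If $C_1$ and $C_2$ are the classes of a 2-coloring, then these labels are given by the program

$$p(Z)\leftarrow\bigwedge_{v\in C_1}b_v(Z)\wedge \mathit{next}(Z,Z')\wedge p(Z'),\qquad p(Z)\leftarrow\bigwedge_{v\in C_2}b_v(Z).$$

The call $p(z)$ enters exactly one clause in a positive instance, and neither in a negative instance. The call $p(\mathit{top})$ enters neither. So the clauses do not overlap.

We can answer equivalence queries by evaluating hypotheses on $\mathcal X$. A proper learner would therefore yield, in polynomial time, a program $P_G$ that agrees with all the labels.

All the instances have the same two constants and the same facts about $p$. They thus have the same trees for $f$ of height at most $h$. The number of these trees is at most a constant $K$ that depends only on $a$, $k$ and $m$.

Expressions involve only *next*, so their values are also the same in all instances. It follows that each tree is either never a $G$-proof, or is a $G$-proof exactly when certain facts $b_v(z)$ are all present.

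Color each vertex $v$ by a tree that is a $G$-proof in $e_{\{v\}}$. That tree does not require $b_v(z)$. If all vertices of an edge $E$ had the same color, that tree would be a $G$-proof in the negative instance $e_E$. So we have found a $K$-coloring in polynomial time. ∎

In particular, unless P = NP, part 1 of Theorem 6 cannot be obtained by generating polynomially many efficient basecase rules and trying forced simulation with each.

## 7. Related Work

The closest work is that of Cohen (1995a, 1995b), whose setting we have adopted. The proof of Theorem 7 is his method of forced simulation, a technique he notes was proposed earlier by Ling (1991), applied along first proofs. Cohen also observed that the basecase oracle can be replaced by a supplied polynomial list of base clauses or stopping rules. Part 2 of Theorem 6 is in that spirit. Theorem 3 and part 1 of Theorem 6 differ in that the guide changes from one example to the next.

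Larger classes of programs are learnable in more generous models. Džeroski, Muggleton and Russell (1992) learn determinate recursive definitions with a constant number of clauses, using membership and existential queries under simple distributions. Arimura (1997), Khardon (1999), Krishna Rao and Sattar (2001) and Krishna Rao (2004) learn classes of Horn programs with many clauses, some with local variables. These algorithms all put questions to the teacher beyond equivalence queries. Tiwari et al. (2026) count the distinct models of certain fixed recursive templates, and derive mistake bounds for them.

Our algorithm draws on ideas from outside logic programming. The map $A\mapsto\mathit{first}_A(e)$ is an LP-type problem in the sense of Sharir and Welzl (1992), and a minimal guide is a basis of that problem. Discarding small sets of literals as they are refuted goes back to Valiant (1984). The use of a priority order to assign blame for a mistake resembles algorithms for decision lists (Rivest, 1987) and nested differences (Helmbold, Sloan, & Warmuth, 1990). In those algorithms a single order is learned. Here each instance supplies its own order, through its proofs.

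## 8. Conclusions

We have shown that constant-depth recursive programs with a constant number of clauses and recursive literals can be identified from equivalence queries in polynomial time, whenever their width is bounded. As a result, a linear recursive clause can be learned together with base clauses that it does not overlap, with no hints about the base case. We have also extended both of Cohen's positive theorems from closed recursion to directed functional recursion.

For directed functional programs with one predicate and no overlapping clauses, every shape that we have not shown learnable is as hard as DNF. Two practical limitations remain. The degree of our polynomials grows quickly with the constants, and the general algorithm returns a classifier rather than a program. It would be useful to know which classes, beyond those of Theorem 7, can be learned properly.

## Appendix A. Additional Proofs

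**Proof of Lemma 1:** A clause has at most $E_0=a(k+1)$ slots. If it has at most $E_j$ expressions of depth at most $j$, then it has at most $E_{j+1}=E_j+a|R|E_j^a$ of depth at most $j+1$. So $|U|\le m(E_d^2+|R|E_d^a)$, which is polynomial in $|R|$.

Given a clause of a program in PROG, create a slot for each argument position of its head and recursive literals. Process the literals from left to right, associating an expression $\alpha_Z$ with each variable $Z$ at its first occurrence:

- If that occurrence is in the head or a recursive literal, $\alpha_Z$ is the corresponding slot.
- If it is at output position $o$ of a background literal with mode $\mu$ and input expressions $\bar\alpha$, then $\alpha_Z=\mu_o(\bar\alpha)$.

The depth of $\alpha_Z$ is at most the depth of $Z$. For each background literal, include the test $\mu(\bar\alpha)$. For each later occurrence of $Z$ at a slot or an output position, include the equation between that position's expression and $\alpha_Z$. Translate equality literals in the same way.

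If a substitution satisfies the nonrecursive literals of the original clause, then by determinacy and induction each $Z$ has the value of $\alpha_Z$. So all the tests hold. Conversely, if a valuation satisfies the tests, every $\alpha_Z$ is defined. Giving $Z$ this value satisfies the nonrecursive literals, and yields the same head and recursive atoms. The two clauses thus permit the same inferences.

For the other direction, write the recursive literals of each clause first. Then, in order of depth, write one background literal with fresh outputs for each $\mu(\bar\alpha)$ used in a test or an expression. Finally write the equations. The result is in PROG. ∎

**Proof of Lemma 2:** For a ground atom $g$ of a defined predicate and $0\le t\le h$, let $F_A(g,t)$ be the least $A$-proof of $g$ of height at most $t$, if there is one. There is none for $t=0$.

If a child of the root of $F_A(g,t)$ has atom $g'$, then the subtree at that child is $F_A(g',t-1)$. Otherwise we could substitute $F_A(g',t-1)$ for it. This leaves the valuation at the root unchanged, so the result is an $A$-proof. It is also smaller. If the signature of the subtree decreases, then so does the whole signature, because signatures are prefix-free. If it does not, then the whole signature is unchanged and the sequence of atoms decreases.

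Hence, for $t\ge1$, $F_A(g,t)$ is the least of at most $1+mh^k$ candidates. One is the leaf of index $0$, if $g\in I$. Each of the others is given by a clause and atoms $g_1,\dots,g_l$ for its recursive literals, such that the clause's tests in $A$ hold and every $F_A(g_j,t-1)$ exists. We fill in the table in order of increasing $t$. Each entry is stored as a root label with pointers to earlier entries.

To compare two stored trees, possibly from the tables for different sets, we compute the order of their signatures. If the signatures are equal, we also compute the order of their sequences of atoms. Both answers are determined by the root labels and the answers for corresponding pairs of children. There are only polynomially many pairs of entries, so remembering the answers makes all comparisons take polynomial time.

Finally, $\mathit{first}_A(e)$ is $F_A(f,h)$ if that entry exists, and $\infty$ otherwise. Its set of failed tests is found by evaluating the tests at each entry reachable from it. ∎
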